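# Decentralized Kernel Ridge Regression with Node-Specific Features: Data-Independent and Exactly Optimal Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random features let the nodes of a network learn a kernel model without pooling their data. The DeKRR-DDRF method of Yang et al. also lets every node choose its own features, by penalizing disagreement between predictions. Its guarantee states only that the objective does not increase, under a damping condition that cannot be met when a local Gram matrix is singular. We show that the worst-case communication cost is determined by one user-chosen number $w$, the normalized penalty, whatever the data, features, ridge parameter and network. For the original iteration we find the exact damping threshold, which is negative, and the exact worst-case linear rate. We then give an algorithm with messages of the same size that multiplies the optimality gap by at most $\cosh^{-2}(K\operatorname{arsinh}w^{-1/2})$ in $K-1$ rounds, even when arbitrary convex regularizers or constraints are added. For every $K$ and $w$, no decentralized protocol guarantees a smaller factor on all networks, even with unlimited messages.

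## I. Introduction

Kernel ridge regression (KRR) fits a nonlinear function by solving a linear problem in a feature space. Its solution is expanded on the training inputs, which is an obstacle when the inputs belong to different owners. Random features (RFs, [1]) replace this expansion by a short coefficient vector that can be sent over a network. Most decentralized RF methods require a common feature map, so that coefficients on different nodes are comparable [2]–[4].

Yang, He, He, Yang and Huang [5] removed this requirement. In their method, DeKRR-DDRF, each node selects features from its own data, and neighbors are penalized for making different predictions. Their main result, Proposition 1, shows that a parallel update does not increase the objective if a damping parameter exceeds a threshold involving a ratio of eigenvalues of the local Gram matrices. It gives no rate and does not identify the limit. The threshold is infinite when, for example, a node has more features than samples.

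Linear rates are known for related coupled problems. Zhao et al. [6] obtain them for sheaf diffusion, in terms of the spectrum of the sheaf Laplacian. Ding, Maros and Scutari [7] obtain them for damped Jacobi and message-passing methods, in terms of curvature and coupling constants. For a penalty on parameter differences, Sadiev et al. [8] determine the round complexity up to logarithmic factors, in terms of the strong convexity of the local losses. Their lower bound, like the multi-round bounds of [9], restricts the algorithm by a span assumption. In decentralized KRR, these spectral and curvature constants depend on the data, and they can degenerate as the ridge parameter tends to zero.

Our aim is to remove this dependence and to find the best possible guarantee. The key observation is that the loss and the penalty are evaluated on the same samples, so they can be compared one sample at a time. Let $w$ be the normalized penalty defined in (2), and let $\delta=\operatorname{arsinh}w^{-1/2}$. The contributions are as follows.

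- DeKRR-DDRF is a descent method for all data exactly when its damping parameters are at least $-1/(4N)$, where $N$ is the total sample size. We find its worst-case rate for every parameter choice on every graph. Zero damping is optimal and multiplies the gap by at most $w/(1+w)$ per step.
- A new algorithm achieves the factor $1/\cosh^2(K\delta)$ in $K-1$ rounds, with arbitrary convex local terms. For large $w$, this lowers the round count from order $w\log(1/\varepsilon)$ to order $\sqrt w\log(1/\varepsilon)$.
- This factor is exactly minimax over all protocols. For the ridge objective, we also reach the optimal asymptotic rate with descent at every iteration.

Several tools come from earlier work. The sample-wise comparison follows Wathen's element-wise eigenvalue bounds for finite elements [10]. The passage from a spectral bound to a one-step objective bound is a case of a result of Taylor, Hendrickx and Glineur [11], which we reprove. The new algorithm modifies Peaceman–Rachford splitting [12], [13], written with an edge-swapping operator as in [14]. Horizon-dependent coefficients are familiar from optimized gradient methods [15]. Without the additional convex terms, the classical Chebyshev iteration [16] also attains the optimal factor once our spectral bound is available, but its analysis requires a linear update.

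**Organization and Notations.** Section II states the problem and develops the algorithm. Section III contains the results and proofs. Section IV evaluates the bounds numerically, and Section V concludes. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $A\preceq B$ when $B-A$ is positive semidefinite. The Chebyshev polynomial of the first kind of degree $k$ is $T_k$.

## II. Decentralized KRR with Node-Specific Random Features

### A. Problem Formulation

The network is a connected undirected graph with $J\ge2$ nodes, and $\mathcal N_j$ is the set of neighbors of node $j$. Node $j$ holds $N_j$ samples with label vector $y_j$ and uses $D_j$ features. Put $N=\sum_jN_j$. The matrix $Z_{p,j}\in\mathbb R^{D_p\times N_j}$ contains the features of node $p$ evaluated on the inputs of node $j$. We regard the features as given and assume nothing about these matrices.

For $\Theta=[\theta_1;\dots;\theta_J]$, the objective is

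$$
\mathcal L(\Theta)=\sum_{j=1}^J\Big\{\frac1N\|Z_{j,j}^\top\theta_j-y_j\|^2+\frac\lambda J\|\theta_j\|^2+R_j(\theta_j)+\tilde c_j\sum_{p\in\mathcal N_j}\|Z_{j,j}^\top\theta_j-Z_{p,j}^\top\theta_p\|^2\Big\}. \tag{1}
$$

Here $\lambda>0$, and $\tilde c_j=c_{j,\rm nei}/(N(|\mathcal N_j|+1))$, where $c_{j,\rm nei}>0$ is the penalty parameter. Each $R_j:\mathbb R^{D_j}\to\mathbb R\cup\{+\infty\}$ is a closed convex function known to node $j$, with $R_j(0)<\infty$.

The objective of [5] is the case $R_j\equiv0$, which we call the *ridge case*. Other choices cover $\ell_1$ feature selection, convex constraints and additional convex losses on the local data.

The function $\mathcal L$ is strongly convex and has a unique minimizer $\Theta^*$. Its gap $\Delta(\Theta)=\mathcal L(\Theta)-\mathcal L(\Theta^*)$ is at least $(\lambda/J)\|\Theta-\Theta^*\|^2$. Define

$$
w_j=N|\mathcal N_j|\tilde c_j,\qquad w=\max_jw_j,\qquad \delta=\operatorname{arsinh}\frac1{\sqrt w},\qquad \rho=\frac1{\cosh\delta}=\sqrt{\frac w{1+w}}. \tag{2}
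$$

Since $w_j=c_{j,\rm nei}|\mathcal N_j|/(|\mathcal N_j|+1)<c_{j,\rm nei}$, none of these quantities depends on the data.

### B. The DeKRR-DDRF Iteration

After a setup exchange with its neighbors, node $j$ forms the following quantities of [5], where $\tilde c_{j,\rm self}$ is the damping parameter:

$$
\begin{aligned}
d_j&=\tfrac1NZ_{j,j}y_j,\qquad S_j=2\tilde c_{j,\rm self}Z_{j,j}Z_{j,j}^\top,\qquad
P_{j,p}=\tilde c_jZ_{j,j}Z_{p,j}^\top+\tilde c_pZ_{j,p}Z_{p,p}^\top,\\
M_j&=\tfrac{1+w_j}NZ_{j,j}Z_{j,j}^\top+S_j+\tfrac\lambda JI+\sum_{p\in\mathcal N_j}\tilde c_pZ_{j,p}Z_{j,p}^\top .
\end{aligned}
$$

Starting from $\Theta^0=0$, all nodes update in parallel:

$$
\theta_j^{k+1}=\arg\min_\theta\Big\{R_j(\theta)+\theta^\top M_j\theta-2\theta^\top\Big(d_j+S_j\theta_j^k+\sum_{p\in\mathcal N_j}P_{j,p}\theta_p^k\Big)\Big\}. \tag{3}
$$

In the ridge case this is exactly DeKRR-DDRF, whose matrix $G_j$ is $M_j^{-1}$. Proposition 1 of [5] states that $\mathcal L(\Theta^{k+1})\le\mathcal L(\Theta^k)$ in that case if, for all $j$,

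$$
\tilde c_{j,\rm self}\ge\frac{|\mathcal N_j|\tilde c_j}2+\frac{\lambda_{\max}\big(\sum_{p\in\mathcal N_j}\tilde c_pZ_{j,p}Z_{j,p}^\top\big)}{2\lambda_{\min}(Z_{j,j}Z_{j,j}^\top)}. \tag{4}
$$

We put $s_j=2N\tilde c_{j,\rm self}$ and assume only that $s_j>-1-w_j$. This ensures that $M_j$ is positive definite for all data.

### C. Algorithm Development

We first move part of each loss into the penalty. Define a linear map $U$ as follows. For every ordered pair $(j,p)$ of adjacent nodes, $U\Theta$ contains the two blocks

$$
\rho^{-1}\sqrt{\tilde c_j}\,Z_{j,j}^\top\theta_j\qquad\text{and}\qquad\sqrt{\tilde c_j}\,Z_{p,j}^\top\theta_p .
$$

Let $\Pi$ exchange the two blocks of every pair, so that $\Pi^\top=\Pi$ and $\Pi^2=I$. Since $\rho^{-2}=1+1/w$, the pair $(j,p)$ contributes

$$
\tilde c_j\|Z_{j,j}^\top\theta_j-Z_{p,j}^\top\theta_p\|^2+\frac{\tilde c_j}w\|Z_{j,j}^\top\theta_j\|^2
$$

to $\|U\Theta\|^2_{I-\rho\Pi}$. Therefore

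$$
\mathcal L(\Theta)=g(\Theta)+\|U\Theta\|_{I-\rho\Pi}^2,\qquad g(\Theta)=\sum_jg_j(\theta_j), \tag{5}
$$

where

$$
g_j(\theta)=\frac1N\|Z_{j,j}^\top\theta-y_j\|^2-\frac{w_j}{wN}\|Z_{j,j}^\top\theta\|^2+\frac\lambda J\|\theta\|^2+R_j(\theta).
$$

Each $g_j$ is strongly convex because $w_j\le w$. The coupling matrix $I-\rho\Pi$ has only the eigenvalues $1\pm\rho$, whatever the data.

Fix a number of iterations $K\ge1$ and set

$$
C_k=\cosh((K-k)\delta),\qquad t=\tanh(K\delta),\qquad a=t\tanh\delta,\qquad \eta_k=\frac a{\rho\,C_{k-1}C_k}. \tag{6}
$$

Starting from $n^0=o^0=0$ and $\hat\Theta^0=0$, perform for $k=1,\dots,K$

$$
\begin{aligned}
n^k&=\frac{C_{k-1}}{C_k}\,\Pi o^{k-1},\\
\Phi^k&=\arg\min_\Phi\Big\{g(\Phi)+a\Big\|U\Phi-\frac{n^k-n^{k-1}}{\eta_k}\Big\|^2\Big\},\\
\hat\Theta^k&=\hat\Theta^{k-1}+\eta_k\Phi^k,\qquad o^k=2U\hat\Theta^k-n^k .
\end{aligned} \tag{7}
$$

The long vectors $n^k$ and $o^k$ never have to be formed. The matrix $U^\top U$ is block diagonal, with blocks

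$$
B_j=\rho^{-2}|\mathcal N_j|\tilde c_jZ_{j,j}Z_{j,j}^\top+\sum_{p\in\mathcal N_j}\tilde c_pZ_{j,p}Z_{j,p}^\top .
$$

The $(j,p)$ block of $\rho U^\top\Pi U$ is $P_{j,p}$ for adjacent nodes and zero otherwise. By induction, $n^k=U\alpha^k+\Pi U\beta^k$, where $\alpha^0=\beta^0=0$ and

$$
\alpha_j^k=-\frac{C_{k-1}}{C_k}\beta_j^{k-1},\qquad\beta_j^k=\frac{C_{k-1}}{C_k}\big(2\hat\theta_j^{k-1}-\alpha_j^{k-1}\big). \tag{8}
$$

Expanding the square in (7) shows that (7) is equivalent to the following procedure.

> **Algorithm 1** (executed by every node $j$ in parallel)
>
> 1. Carry out the setup exchange of [5] and form $B_j$ and $P_{j,p}$. Set $\alpha_j^0=\beta_j^0=\hat\theta_j^0=0$.
> 2. For $k=1,\dots,K$:
>    - Compute $\alpha_j^k$ and $\beta_j^k$ by (8). If $k\ge2$, exchange $\beta_j^k$ with the neighbors. For $k=1$ all these vectors are zero.
>    - Set $v_j^k=\eta_k^{-1}\big[B_j(\alpha_j^k-\alpha_j^{k-1})+\rho^{-1}\sum_{p\in\mathcal N_j}P_{j,p}(\beta_p^k-\beta_p^{k-1})\big]$.
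>    - Compute $\phi_j^k=\arg\min_\phi\{g_j(\phi)+a\,\phi^\top B_j\phi-2a\,\phi^\top v_j^k\}$.
>    - Set $\hat\theta_j^k=\hat\theta_j^{k-1}+\eta_k\phi_j^k$.
> 3. Output $\hat\theta_j^K$.

The costs are as follows.

1. Each iteration solves one local convex problem, which we assume is done exactly. In the ridge case,
$$
\phi_j^k=\Big[\tfrac{1-w_j/w}NZ_{j,j}Z_{j,j}^\top+\tfrac\lambda JI+aB_j\Big]^{-1}(d_j+av_j^k).
$$
The inverse is computed once, so the work has the same order as in [5].

2. After setup there are $K-1$ rounds. Each carries $\sum_j|\mathcal N_j|D_j$ numbers, as in [5]. The only additional shared parameters are $K$ and $w$, and any upper bound on $\max_jw_j$ can serve as $w$.

## III. Convergence Analysis

### A. Exact Threshold and Rate of DeKRR-DDRF

Define

$$
r_j=\frac{|s_j|+\sqrt{s_j^2+4w_j(1+w_j+s_j)}}{2(1+w_j+s_j)},\qquad r=\max_jr_j .
$$

**Theorem 1.** *Fix any graph and any penalty and damping parameters as in Section II.*

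*(a) If $\tilde c_{j,\rm self}\ge-1/(4N)$ for all $j$, then $r\le1$, and $r<1$ if all these inequalities are strict. For all data, features, $\lambda$ and $R_j$, iteration (3) then satisfies*

$$
\Delta(\Theta^{k+1})\le r^2\Delta(\Theta^k)\qquad(k\ge0). \tag{9}
$$

*(b) For every $r'\in(0,r)$, there is a ridge instance with the given graph, $w_j$ and $s_j$ on which $\Delta(\Theta^{k+1})\ge r'^2\Delta(\Theta^k)>0$ for all large $k$. If some $\tilde c_{j,\rm self}<-1/(4N)$, then $r>1$, so the objective can tend to infinity.*

*(c) We have $r\ge\rho$, with equality when all $\tilde c_{j,\rm self}=0$.*

Theorem 1 replaces (4) by a necessary and sufficient condition, and it strengthens descent to linear convergence to $\Theta^*$ above the threshold. Part (c) shows that damping never improves the worst-case rate.

*Proof of Theorem 1.* The number $r_j$ is the largest modulus of a root of

$$
\chi_j(x)=(1+w_j+s_j)x^2-s_jx-w_j .
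$$

We have $\chi_j(0)<0$, $\chi_j(1)=1$ and $\chi_j(-1)=1+2s_j$. Thus one root lies in $(0,1)$ and the other is negative. The negative root is above, at or below $-1$ according as $s_j$ is above, at or below $-1/2$. This proves the comparisons of $r$ with $1$.

Put $\rho_j=\sqrt{w_j/(1+w_j)}$. One of the two values $\chi_j(\pm\rho_j)=s_j\rho_j(\rho_j\mp1)$ is nonpositive. Hence $r_j\ge\rho_j$, with equality for $s_j=0$. This proves (c).

*The spectral bound.* Write

$$
\mathcal L(\Theta)=\Theta^\top H\Theta-2d^\top\Theta+\sum_jR_j(\theta_j)+\text{const},\qquad M=\operatorname{diag}(M_j).
$$

Then $M-H$ has diagonal blocks $S_j$ and blocks $P_{j,p}$ at adjacent pairs. For $u=(u_j,(u_p)_{p\in\mathcal N_j})$, define

$$
h_j(u)=u_j^2+N\tilde c_j\sum_{p\in\mathcal N_j}(u_j-u_p)^2,\qquad m_j(u)=(1+w_j+s_j)u_j^2+N\tilde c_j\sum_{p\in\mathcal N_j}u_p^2 .
$$

Let $u^{j,i}$ list the predictions of node $j$ and its neighbors at the $i$th sample of node $j$. Grouping terms by samples gives

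$$
\Theta^\top H\Theta=\frac1N\sum_{j,i}h_j(u^{j,i})+\frac\lambda J\|\Theta\|^2,\qquad
\Theta^\top M\Theta=\frac1N\sum_{j,i}m_j(u^{j,i})+\frac\lambda J\|\Theta\|^2. \tag{10}
$$

Consider the eigenvalues of the form $m_j-h_j=s_ju_j^2+2N\tilde c_ju_j\sum_pu_p$ relative to the positive definite form $m_j$. The subspace $\{u_j=0,\ \sum_pu_p=0\}$ has codimension two and eigenvalue zero. The vector $(x,1,\dots,1)$ is an eigenvector with eigenvalue $x$ whenever $\chi_j(x)=0$, which accounts for the other two eigenvalues. Hence $|m_j-h_j|\le r_jm_j$, and (10) yields

$$
-rM\preceq M-H\preceq rM. \tag{11}
$$

*Part (a).* Use the coordinates $z=M^{1/2}(\Theta-\Theta^*)$, and let $x$ and $y$ represent $\Theta^k$ and $\Theta^{k+1}$. By (11), the symmetric matrix $F=I-M^{-1/2}HM^{-1/2}$ has spectrum in $[-r,r]$. We can write

$$
\Delta=\varphi(z)+z^\top(I-F)z,
$$

where $\varphi$ is convex and $\varphi(0)=0$.

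Update (3) minimizes $\mathcal L(\Theta)+(\Theta-\Theta^k)^\top(M-H)(\Theta-\Theta^k)$. Up to a constant, this function equals $\varphi(z)+\|z\|^2-2z^\top Fx$. Thus $2(Fx-y)\in\partial\varphi(y)$. Since $r\le1$, convexity gives $\varphi(r^2x)\le r^2\varphi(x)$, and so

$$
\varphi(y)\le r^2\varphi(x)+2\langle Fx-y,\;y-r^2x\rangle .
$$

Adding the quadratic terms, we obtain

$$
\Delta(\Theta^{k+1})-r^2\Delta(\Theta^k)\le-y^\top(I+F)y+2y^\top(F+r^2I)x-r^2x^\top(I+F)x .
$$

In an eigenbasis of $F$, the right side is a sum of quadratic forms in two variables. The form belonging to an eigenvalue $b$ is nonpositive, because $1+b\ge0$ and

$$
r^2(1+b)^2-(b+r^2)^2=(1-r^2)(r^2-b^2)\ge0 .
$$

This proves (9).

*Part (b).* Choose $j$ with $r_j=r$, and give every node one sample and one feature. Let the label and all features equal $1$ at the sample of node $j$, and $0$ at every other sample. A single nonconstant Fourier feature $\sqrt2\cos(\omega x+b)$ realizes these values. Coordinates outside $\{j\}\cup\mathcal N_j$ stay at zero, so we discard them.

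At $\lambda=0$, the remaining matrices $NH$ and $NM$ are those of the positive definite forms $h_j$ and $m_j$, and the minimizer is $(1,\dots,1)$. Neither root of $\chi_j$ equals $1$, so the minimizer has nonzero components along both eigenvectors $(x,1,\dots,1)$. Hence $\Delta(\Theta^{k+1})/\Delta(\Theta^k)\to r^2$.

Fix $k_0$ at which this ratio exceeds $r'^2$. By continuity, it still does for some $\lambda>0$. For that $\lambda$, diagonalizing $F$ gives $\Delta(\Theta^k)=\sum_l\mu_lb_l^{2k}$ with $\mu_l\ge0$. By the Cauchy–Schwarz inequality, the successive ratios of such a sequence are nondecreasing. They therefore exceed $r'^2$ for all $k\ge k_0$. ∎

### B. Convergence of Algorithm 1

**Theorem 2.** *For every graph, all data and features, every $\lambda>0$, all $R_j$ as in Section II, and every $K\ge1$, Algorithm 1 uses $K-1$ rounds and returns a point with*

$$
\Delta(\hat\Theta^K)\le\frac{\Delta(0)}{\cosh^2(K\delta)}. \tag{12}
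$$

Standard first-order guarantees do not give (12), even with the help of (11). At zero damping, (11) bounds the condition number by $\kappa=\coth^2(\delta/2)$. The usual rate of accelerated proximal gradient descent is $(1-\kappa^{-1/2})^K$ [17]. The optimal first-order rate for general smooth strongly convex functions is $(1-\kappa^{-1/2})^{2K}$ [18]. For large $w$, their exponents are about $K\delta/2$ and $K\delta$, against $2K\delta$ in (12).

*Proof of Theorem 2.* First, the weights telescope:

$$
\eta_k=\frac{t\sinh\delta}{C_{k-1}C_k}=t\big[\tanh((K-k+1)\delta)-\tanh((K-k)\delta)\big],\qquad\sum_{k=1}^K\eta_k=t^2. \tag{13}
$$

Use the formula for $C_k$ in (6) for all integers $k$, so that $C_{k-1}+C_{k+1}=2C_k/\rho$. Define

$$
V_k=C_k\big[C_{k-1}\|o^k\|^2-2C_k\langle n^k,\Pi o^k\rangle+C_{k+1}\|n^k\|^2\big].
$$

We claim that, for $1\le k\le K$,

$$
C_{k-1}C_k\big(\|n^k-n^{k-1}\|^2-\|o^k-o^{k-1}\|^2\big)=V_{k-1}-V_k. \tag{14}
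$$

Substituting $n^k=(C_{k-1}/C_k)\Pi o^{k-1}$ gives the two identities

$$
\begin{aligned}
V_k-C_{k-1}C_k\|o^k-o^{k-1}\|^2&=\Big(\frac{C_{k+1}C_{k-1}^2}{C_k}-C_{k-1}C_k\Big)\|o^{k-1}\|^2,\\
C_{k-1}C_k\|n^k-n^{k-1}\|^2&=\frac{C_{k-1}^3}{C_k}\|o^{k-1}\|^2-2C_{k-1}^2\langle n^{k-1},\Pi o^{k-1}\rangle+C_{k-1}C_k\|n^{k-1}\|^2 .
\end{aligned}
$$

In their sum, the coefficient of $\|o^{k-1}\|^2$ is $C_{k-1}(2C_{k-1}/\rho-C_k)=C_{k-1}C_{k-2}$. The right sides thus add up to $V_{k-1}$, which proves (14).

Next put

$$
x^k=U\Phi^k,\qquad e^k=\frac{n^k-n^{k-1}}{\eta_k}-x^k,\qquad x^*=U\Theta^* .
$$

The optimality condition in (7) is $2aU^\top e^k\in\partial g(\Phi^k)$. Hence

$$
g(\Phi^k)\le g(\Theta^*)+2a\langle e^k,x^k-x^*\rangle. \tag{15}
$$

We also have $n^k-n^{k-1}=\eta_k(x^k+e^k)$ and $o^k-o^{k-1}=\eta_k(x^k-e^k)$. By (6) and (14),

$$
2a\eta_k\langle e^k,x^k\rangle=\frac a{2\eta_k}\big(\|n^k-n^{k-1}\|^2-\|o^k-o^{k-1}\|^2\big)=\frac\rho2(V_{k-1}-V_k). \tag{16}
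$$

Let $\hat x=U\hat\Theta^K$ and $\hat e=\sum_k\eta_ke^k$, so that $n^K=\hat x+\hat e$ and $o^K=\hat x-\hat e$. Since $C_K=1$ and $C_{K\pm1}=1/\rho$,

$$
\frac\rho2V_K=\frac{\|n^K\|^2+\|o^K\|^2}2-\rho\langle n^K,\Pi o^K\rangle=\|\hat x\|^2_{I-\rho\Pi}+\|\hat e\|^2_{I+\rho\Pi}.
$$

Multiply (15) by $\eta_k$ and sum over $k$. Using (13), (16) and $V_0=0$, we get

$$
\sum_k\eta_kg(\Phi^k)+\|\hat x\|^2_{I-\rho\Pi}\le t^2g(\Theta^*)-\|\hat e\|^2_{I+\rho\Pi}-2a\langle\hat e,x^*\rangle. \tag{17}
$$

By completing the square, the last two terms together are at most $a^2\|x^*\|^2_{(I+\rho\Pi)^{-1}}$. Moreover,

$$
(I+\rho\Pi)^{-1}=\frac{I-\rho\Pi}{1-\rho^2},\qquad a^2=t^2(1-\rho^2).
$$

By (5), the right side of (17) is therefore at most $t^2\mathcal L(\Theta^*)$.

Finally, $\hat\Theta^K=(1-t^2)\cdot0+\sum_k\eta_k\Phi^k$ is a convex combination, and $g(0)=\mathcal L(0)$. Convexity of $g$ yields

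$$
\mathcal L(\hat\Theta^K)\le(1-t^2)\mathcal L(0)+t^2\mathcal L(\Theta^*).
$$

Since $1-t^2=1/\cosh^2(K\delta)$, this is (12). ∎

### C. Exact Optimality

A *protocol* runs in synchronous rounds, in which neighbors exchange messages of any length. At the end, each node outputs its own coefficient vector. We allow arbitrary local computation and shared randomness. Each node may also know the whole instance in advance, except for the labels of other nodes. This covers the setup exchange of [5].

**Theorem 3.** *Let $w>0$, $K\ge1$ and $\xi\in(0,1)$. There are a network with all $w_j=w$ and two ridge instances on it such that every protocol with $K-1$ rounds satisfies, on at least one of them,*

$$
\mathbb E\,\Delta(\hat\Theta)\ge(1-\xi)\frac{\Delta(0)}{\cosh^2(K\delta)}>0 .
$$

*For $K\ge2$, the network can be regular of any prescribed even degree.*

Together, Theorems 2 and 3 show that for $0<\varepsilon<1$, exactly

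$$
\left\lceil\frac{\operatorname{arcosh}\varepsilon^{-1/2}}{\operatorname{arsinh}w^{-1/2}}\right\rceil-1 \tag{18}
$$

rounds are necessary and sufficient to guarantee a relative gap of $\varepsilon$ on all networks and instances. In particular, nonsmooth regularizers and constraints cost no additional round in the worst case. The proof combines a distance argument, as used in [19], with the decay of the inverse of a banded matrix, as studied in [20].

*Proof of Theorem 3.* Let $K\ge2$, and take the cycle on nodes $0,\dots,2K-1$, with one sample and one feature per node. All features equal $1$ at the samples of even nodes and $0$ at those of odd nodes. Node $0$ has label $\sigma\in\{-1,1\}$, and all other labels are zero. Then

$$
N\mathcal L(\Theta)=\Theta^\top Q_\lambda\Theta-2\sigma\theta_0+1,\qquad Q_\lambda=\Lambda\Big(I-\frac\rho2W\Big)\Lambda+\lambda I .
$$

Here $W$ is the adjacency matrix, and $\Lambda$ is diagonal with entries $\sqrt{1+w}$ at even nodes and $\sqrt w$ at odd nodes. The matrix $Q_\lambda$ is positive definite for $\lambda\ge0$.

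Put $\Gamma=Q_\lambda^{-1}$. Then $\theta_K^*=\sigma\Gamma_{K0}$ and $N\Delta(0)=\Gamma_{00}$. By the Cauchy–Schwarz inequality,

$$
N\Delta(\hat\Theta)=\|\hat\Theta-\Theta^*\|_{Q_\lambda}^2\ge\frac{(\hat\theta_K-\sigma\Gamma_{K0})^2}{\Gamma_{KK}} .
$$

Node $K$ is at distance $K$ from node $0$, so the law of its output does not depend on $\sigma$. Averaging over the two signs shows that, for one of them,

$$
\frac{\mathbb E\,\Delta(\hat\Theta)}{\Delta(0)}\ge\frac{\Gamma_{K0}^2}{\Gamma_{00}\Gamma_{KK}}. \tag{19}
$$

We evaluate the right side at $\lambda=0$, where the factors $\Lambda$ cancel. The vector $v_j=\cosh((K-j)\delta)$ satisfies $((I-\frac\rho2W)v)_j=0$ for every $j\ne0$. It is therefore proportional to column $0$ of $(I-\frac\rho2W)^{-1}$. The diagonal entries of this inverse are equal, by rotational symmetry. The right side of (19) thus equals $(v_K/v_0)^2=1/\cosh^2(K\delta)$. By continuity, the claim holds for small $\lambda>0$.

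For $K=1$, use the same data on a single edge. Then

$$
Q_0=\begin{pmatrix}1+w&-w\\-w&w\end{pmatrix},
$$

and the right side of (19) tends to $w/(1+w)=1/\cosh^2\delta$.

For degree $2m$, replace each node of the cycle by a layer of $m$ copies, join consecutive layers completely, and keep $w_j=w$. The objective is convex and invariant under permutations within layers, so averaging within layers does not increase it. On vectors that are constant on layers, it equals the objective of the cycle. The preceding argument then applies to the layer averages of the output. ∎

### D. Acceleration with Descent at Every Iteration

Theorem 2 controls the final output, whereas Proposition 1 of [5] concerns every step. In the ridge case, descent at every step is compatible with the optimal asymptotic rate. This needs neither a fixed horizon nor evaluations of the global objective.

Let $\mathcal J$ denote the map (3) with zero damping, and put $\tau_k=\cosh(k\delta)$. The Chebyshev iterates [16] are

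$$
\Xi^0=0,\qquad\Xi^1=\mathcal J(0),\qquad\tau_{k+1}\Xi^{k+1}=\frac{2\tau_k}\rho\mathcal J(\Xi^k)-\tau_{k-1}\Xi^{k-1}.
$$

Their objective values need not decrease. Each node therefore also keeps its block of the running combination

$$
\bar\Theta^k=\frac1{A_k}\sum_{i=1}^kb_i\tau_i\Xi^i,\qquad A_k=1+\sum_{i=1}^kb_i(\tau_i-1),\qquad b_i=\frac\delta{2(1+(i-1)\delta)(1+i\delta)},
$$

which requires no further communication.

**Proposition 4.** *In the ridge case, for all $k\ge1$,*

$$
\Delta(\bar\Theta^k)\le\Big(\frac{A_{k-1}}{A_k}\Big)^2\Delta(\bar\Theta^{k-1}),\qquad\Delta(\bar\Theta^k)\le16(1+k\delta)^4e^{-2k\delta}\Delta(0).
$$

*The factors $(A_{k-1}/A_k)^2$ are smaller than $1$ and converge to $e^{-2\delta}$.*

*Proof of Proposition 4.* The matrix $X=(I-M^{-1}H)/\rho$ is self-adjoint for the inner product defined by $H$. By (11), its spectrum lies in $[-1,1]$. The Chebyshev recurrence gives $\tau_i(\Xi^i-\Theta^*)=-T_i(X)\Theta^*$. Hence

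$$
A_k(\bar\Theta^k-\Theta^*)=-\psi_k(X)\Theta^*,\qquad\psi_k=1-\sum_{i=1}^kb_i(1-T_i).
$$

The series $\sum_{i\ge1}b_i$ telescopes to $1/2$, and $0\le1-T_i\le2$ on $[-1,1]$. Thus $0\le\psi_k\le\psi_{k-1}$ on that interval. It follows that $A_k^2\Delta(\bar\Theta^k)=\|\psi_k(X)\Theta^*\|_H^2$ is nonincreasing, which is the first bound.

With $u=k\delta$, comparison of a sum with an integral gives

$$
A_k\ge1+\frac{\delta\sum_{i=1}^k(\tau_i-1)}{2(1+u)^2}\ge1+\frac{\sinh u-u}{2(1+u)^2}\ge\frac{e^u}{4(1+u)^2},
$$

which proves the second bound. Finally, the increments $b_k(\tau_k-1)$ of $A_k$ are positive, and their successive ratios tend to $e^\delta$. The Stolz–Cesàro theorem gives $A_k/A_{k-1}\to e^\delta$. ∎

## IV. Numerical Comparison

This section evaluates the proved bounds; it does not report experiments on data. The experiments of [5] use four neighbors per node, $\tilde c_{j,\rm self}=5\tilde c_j$, and $c_{j,\rm nei}$ between $N/2$ and $8N$. In our notation, $s_j=2.5w$ and $0.4N\le w\le6.4N$, so large values of $w$ are the relevant ones.

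**Table I.** Iterations that guarantee a relative gap of $10^{-6}$. Entries in scientific notation are rounded.

| Method | $w=10^2$ | $w=10^4$ | $w=10^6$ |
|---|---|---|---|
| DeKRR-DDRF, $s_j=2.5w$ (Theorem 1) | $3.1\times10^3$ | $3.1\times10^5$ | $3.1\times10^7$ |
| DeKRR-DDRF, $s_j=0$ (Theorem 1) | $1.4\times10^3$ | $1.4\times10^5$ | $1.4\times10^7$ |
| Monotone acceleration (Proposition 4) | $1.4\times10^2$ | $1.4\times10^3$ | $1.4\times10^4$ |
| Algorithm 1 (Theorem 2) | 77 | 761 | 7601 |

Proposition 1 of [5] gives no iteration count for any column. By Theorem 3, the last row cannot be lowered by a single round.

## V. Conclusion

For decentralized KRR with a penalty on predictions, the convergence guarantee does not have to depend on the data or the features. DeKRR-DDRF converges linearly without damping, and Theorem 1 gives its exact threshold and worst-case rate. Algorithm 1 attains the exact minimax round count (18) with messages of the original size, also in the presence of convex regularizers and constraints.

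The lower bound is a worst case over networks and uses a graph of diameter $K$, so a particular network or data set may admit faster methods. The results concern the optimization of (1), and they leave open the statistical choice of the penalty and the features.
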